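\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[a4paper]{geometry}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\imp}{\Rightarrow}
\newcommand{\sw}[2]{\langle #1 : #2\rangle}
\renewcommand{\phi}{\varphi}
\setlist{itemsep=1pt,topsep=4pt}

\title{Tractable Reasoning and the Failure of\\ Contingent Thinking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider a consistent agent who has transitive preferences, understands `and' and `or', and reasons by logical form. Suppose that she has bounded memory or, assuming $\mathrm{P}\neq\mathrm{NP}$, reasons in polynomial time. I show that this uniquely determines what she perceives to follow, before any instruction, from a tree of nested cases of any depth. She perceives what the two connectives force on her, and nothing else. Suppose also that instructions affect her only through deduction. Then, between decision trees in which every answer has an equivalent twin, she perceives dominance exactly when it becomes obvious on reading the two trees in step.
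\end{abstract}

\section{Introduction}

Subjects who act correctly once they know which contingency has occurred often act incorrectly when they must consider the contingencies in advance.\footnote{See \cite{EV14} for voting, \cite{Li} for auctions, \cite{MNV} for adverse selection, and \cite{EV24} for the classic anomalies of individual choice.} Piermont and Zuazo-Garin \cite{PZ} give a general way to measure such failures. They elicit from bets the implications that a decision maker (DM) perceives, and they represent these by a subjective state-space. Their representation accommodates every reflexive and transitive preference. It therefore leaves two questions open: which implications will be missed, and why? This paper derives an answer from limits on computation.

I study a DM who can be given instructions, such as the rules of a mechanism. She understands conjunction and disjunction in the sense of \cite{PZ}. She is also \emph{formal}: an inference that she accepts remains acceptable when other statements are substituted into it. These assumptions force certain implications on her, which I call \emph{plain}. They also allow her to accept any further classically valid law, up to full logical omniscience.

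The main result, Theorem \ref{thm:main}, removes this freedom for all inferences from a \emph{case tree}. This is a statement of the form ``these facts hold, and so does one of these cases,'' where each case may be subdivided in the same way. Suppose the DM accepts a single law that has a case tree as its antecedent and is not plain. Then her inference problem is coNP-hard, and she cannot have bounded memory. The tree may have any depth, and the consequent is arbitrary. Conversely, a DM who draws only plain inferences needs only polynomial time and bounded memory. All tractable formal DMs therefore agree about what follows from a case tree.

The result applies to very small problems. A formal DM who accepts a law in a laboratory task must accept it everywhere, and transitivity commits her to its repeated use. The cost of the law in large problems thus rules it out in small ones.

\begin{example}\label{ex:vote}
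In the voting task of \cite{EV14}, the state is red ($\mathsf r$) or blue ($\mathsf b$). In the red state two computers both vote red ($\mathsf v$), and then the subject is not pivotal ($\mathsf p$). Her instructions are
\[
\top\to \mathsf r\vee\mathsf b,\qquad \mathsf r\wedge\mathsf b\to\bot,\qquad \mathsf r\to\mathsf v,\qquad \mathsf p\wedge\mathsf v\to\bot .
\]
Every formal DM sees that $\mathsf p\wedge\mathsf r$ is impossible. If she is told that she is pivotal, she concludes that the state is blue. To see \emph{in advance} that $\mathsf p$ implies $\mathsf b$, it would suffice to pass from $\mathsf p\wedge(\mathsf r\vee\mathsf b)$ to $(\mathsf p\wedge\mathsf r)\vee(\mathsf p\wedge\mathsf b)$. This step is not plain.

That unrestricted use of this step is intractable is no surprise, since it yields classical logic. One might expect some weakening to be affordable. For instance, she might accept a conclusion only if it follows whichever one of a hundred cases is ruled out. She might also add qualifications inside the cases, and inside their subcases. Theorem \ref{thm:main} excludes all such compromises at once. \hfill$\square$
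\end{example}

Next I turn to dominance. For this I assume that the DM is \emph{deductive}: instructions lead her only to what follows from them and from the laws she already accepts. An act is described by a decision tree, which asks questions about the state until it reaches a payoff. To compare $f$ with $g$ \emph{in step}, follow a path of $g$, and advance in $f$ whenever both trees are asking the same question. At the end, the worst payoff left in $f$ must be at least the payoff reached in $g$. Theorem \ref{thm:dom} shows that a tractable deductive DM perceives dominance exactly when this test is passed. Necessity uses a mild condition on the answers. The test is state-wise dominance when the trees have the same shape. It is the obvious dominance of Li \cite{Li} when they never meet.

\begin{example}\label{ex:dice}
Two dice are rolled, and a die is high if it shows at least four. Act $g$ pays 4 if the first die is high, plus 2 if the second is high. Act $f$ always pays one more. If both descriptions ask about the first die and then the second, every formal DM perceives the dominance. Now let the description of $f$ begin with the second die. On the path where both dice are high, $g$ pays 6, while $f$ has learned only the second die and may still pay 3. No tractable deductive DM perceives the dominance. \hfill$\square$
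\end{example}

Section \ref{sec:model} presents the model and the main theorem. Section \ref{sec:states} describes the resulting state-spaces, and Section \ref{sec:dom} treats dominance. Section \ref{sec:lit} discusses earlier work. Proofs are in the Appendix.

\section{Identifying Tractable Implication}\label{sec:model}

\subsection{Formal Decision Makers}

Statements are built from countably many atoms and the constants $\top,\bot$ by means of $\wedge$ and $\vee$.\footnote{If the DM also uses negation or other connectives, restrict attention to statements without them. The axioms below are preserved.} A \emph{bet} is a finite nonempty set of statements. It pays a fixed prize if one of its members is true. A \emph{rule} is a pair of statements, written $\phi\to\psi$. After being given a finite set $R$ of rules, her \emph{instructions}, the DM has a reflexive and transitive preference $\succcurlyeq_R$ over bets.

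Following \cite{PZ}, she \emph{perceives} that $\phi$ implies $\psi$, written $\phi\imp_R\psi$, if
\[
\{\psi\}\cup\Gamma\ \sim_R\ \{\phi,\psi\}\cup\Gamma\qquad\text{for every finite set }\Gamma\text{ of statements}.
\]
In that case I also say that $R$ \emph{yields} $\phi\to\psi$. The subscript is omitted when $R$ is empty. A \emph{substitution} replaces each atom by a statement.

\begin{definition}
The DM is \textbf{formal} if the following hold for all instructions.
\begin{description}
\item[Connectives.] $\gamma\imp_R\phi\wedge\psi$ iff $\gamma\imp_R\phi$ and $\gamma\imp_R\psi$. Likewise, $\phi\vee\psi\imp_R\gamma$ iff $\phi\imp_R\gamma$ and $\psi\imp_R\gamma$. Also $\bot\imp_R\gamma\imp_R\top$.
\item[Acceptance.] $R$ yields each of its members.
\item[Form.] If $R$ yields $\rho$, $\sigma$ is a substitution, and $R'$ yields every rule in $\sigma R$, then $R'$ yields $\sigma\rho$.
\item[Consistency.] $x\not\imp y$ for distinct atoms $x,y$.
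\end{description}
\end{definition}

The first axiom consists of axioms C and D of \cite{PZ} for single statements, together with the meaning of the constants. Form includes their axiom DC-A, that implications survive further instruction. A formal DM makes no mistakes under certainty. If she is told $\top\to x$ or $x\to\bot$ for each relevant atom, she perceives every statement in those atoms as equivalent to its truth value.

Say that $R$ \emph{plainly entails} $\rho$ if $\rho$ can be derived from $R$ by reflexivity, transitivity and Connectives. Equivalently, $\rho$ holds under every assignment in a bounded lattice that satisfies $R$, with $\to$ read as $\leq$. A rule is \emph{plain} if the empty set plainly entails it. Every formal DM perceives the plain consequences of her instructions.

\subsection{Tractability}

The DM's \emph{inference problem} is to decide, given $R$ and $\rho$, whether $R$ yields $\rho$. She is \emph{fast} if this problem is solvable in polynomial time. A second notion limits how many atoms she handles at once, and places no limit on time.

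\begin{definition}
The DM has \textbf{bounded memory} if for every $K$ there is a $\kappa$ with the following property. Suppose $R$ yields $\rho$, and each rule in $R\cup\{\rho\}$ mentions at most $K$ atoms. Then there is a finite sequence of rules ending in $\rho$ such that each member either lies in $R$, or is yielded by a set of earlier members that, together with it, mention at most $\kappa$ atoms.
\end{definition}

Call her \emph{tractable} if she is fast or has bounded memory. \textbf{Results about fast DMs assume $\mathrm P\neq\mathrm{NP}$. Results about bounded memory need no such assumption.} The following benchmark is due to Skolem \cite{Sk} and Cosmadakis \cite{Co}.

\begin{proposition}\label{prop:plain}
There is a formal DM who perceives exactly the plain consequences of her instructions. She is fast and has bounded memory.
\end{proposition}

\subsection{Uniqueness}

\begin{definition}
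The \textbf{case trees} form the smallest class of statements such that:
\begin{enumerate}[label=(\roman*)]
\item every conjunction of one or more atoms is a case tree;
\item the disjunction of two case trees is a case tree;
\item $\chi\wedge\alpha$ is a case tree if $\chi$ is a conjunction of atoms and $\alpha$ is a case tree.
\end{enumerate}
\textbf{Dual case trees} are obtained by exchanging $\wedge$ and $\vee$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\phi$ be a case tree and $\psi$ any statement, or let $\phi$ be any statement and $\psi$ a dual case tree. Suppose that $\phi\to\psi$ is not plain, and that a formal DM perceives $\phi\imp\psi$ without instructions. Then her inference problem is coNP-hard and she does not have bounded memory.

Consequently, for every tractable formal DM and all such $\phi$ and $\psi$,
\[
\phi\imp\psi\quad\text{if and only if}\quad \phi\to\psi\text{ is plain.}
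\]
\end{theorem}

Whitman's description of free lattices \cite{Wh} makes the prediction explicit. For a conjunction of atoms $\chi$, the rule
\[
\chi\wedge\alpha\ \to\ \psi_1\vee\psi_2
\]
is plain iff at least one of $\alpha\to\psi_1\vee\psi_2$, $\ \chi\wedge\alpha\to\psi_1$ and $\chi\wedge\alpha\to\psi_2$ is plain. Thus the DM can go through the cases in $\alpha$ if she sets the background $\chi$ aside. She can keep the background if she first commits to one conclusion. She cannot keep the background and let the conclusion depend on the case.

The proof has to work without knowing which other laws the DM accepts. It therefore builds its reduction out of her own blind spots. Describe a Boolean formula to her a few variables at a time. If the formula is unsatisfiable and she fails to notice, we can fix its variables in turn until neither value of the next one can be added. At this point she entertains a disjunction whose cases she cannot separate, and this refutes a simple law. To refute deeper laws, we repeat the construction using copies of the counterexamples already found. Since she accepts some law that is not plain, the repetition must break down. At the first step where it does, she detects every unsatisfiable formula.

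I do not know whether uniqueness extends to all pairs of statements. The remaining laws conjoin two separate disjunctions in the antecedent and disjoin two separate conjunctions in the consequent. Theorem \ref{thm:main} excludes such a law whenever one of its consequences is a non-plain rule of the form covered above.

\section{Subjective State-Spaces and Beliefs}\label{sec:states}

An interpretation of uncertainty in \cite{PZ} assigns to each statement the set of subjective states where it is true. A \emph{hierarchy} is an interpretation of the following kind. Its states are the nodes of a finite rooted tree, in which every node that is not a leaf has at least two children. A set of states is \emph{closed} if it contains each non-leaf all of whose children it contains. Each atom $x$ is assigned a closed set $t(x)$, and
\[
t(\phi\wedge\psi)=t(\phi)\cap t(\psi),\qquad t(\phi\vee\psi)=\text{the closure of }t(\phi)\cup t(\psi).
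\]
The constants $\top$ and $\bot$ receive the full and the empty set. The rule $\phi\to\psi$ \emph{holds} if $t(\phi)\subseteq t(\psi)$. Leaves are ordinary states. At any other node the DM has not resolved which child obtains, and facts true at the node need not carry over to its children.

\begin{definition}
A formal DM is \textbf{deductive} if, for every $R$, the relation $\imp_R$ is the smallest reflexive and transitive relation that contains $R$ and $\imp$ and satisfies Connectives.
\end{definition}

The DM of Proposition \ref{prop:plain} is deductive, as is a logically omniscient DM.

\begin{theorem}\label{thm:hier}
Let the DM be formal and tractable. Every rule that she perceives without instructions holds in every hierarchy. If she is also deductive, every rule yielded by $R$ holds in every hierarchy in which $R$ holds.
\end{theorem}

\addtocounter{example}{-2}
\begin{example}[continued]
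Take a root $w_*$ with two children $w_r,w_b$, and let
\[
t(\mathsf r)=t(\mathsf v)=\{w_r\},\qquad t(\mathsf b)=\{w_b\},\qquad t(\mathsf p)=\{w_*,w_b\}.
\]
All four instructions hold, but $\mathsf p\to\mathsf b$ fails at $w_*$. So no tractable deductive DM perceives that being pivotal implies the blue state, although each infers the blue state on learning that she is pivotal. This is the direction of the difference between the simultaneous and sequential treatments in \cite{EV14}. \hfill$\square$
\end{example}

Tractability also restricts beliefs. Call a real function $\mu$ on statements an \emph{additive belief} if $\phi\imp\psi$ implies $\mu(\phi)\leq\mu(\psi)$, and $\mu(\phi\vee\psi)+\mu(\phi\wedge\psi)=\mu(\phi)+\mu(\psi)$ for all $\phi,\psi$. No state-space is presumed.

\begin{corollary}\label{cor:add}
There is no additive belief $\mu$ such that a tractable formal DM, without instructions, ranks all bets $\Phi$ by $\mu(\bigvee\Phi)$.
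\end{corollary}

\section{Perceived Dominance}\label{sec:dom}

Fix finitely many \emph{questions}, at least one. Each is a finite set of at least two atoms, its \emph{answers}, and different questions have no answer in common. The DM is told that each question has exactly one true answer. Formally, her instructions $R_0$ consist of $\top\to\bigvee Q$ and $a\wedge a'\to\bot$, for each question $Q$ and all distinct $a,a'\in Q$.

A \emph{plan} is either a payoff, or a question $Q$ together with a subplan $f_a$ for each $a\in Q$. Plans are finite, and no question is asked twice on a path. Write $\min f$ for the least payoff in $f$. The statement that $f$ pays at least $\lambda$ is denoted $[f\geq\lambda]$. It is $\top$ or $\bot$ when $f$ is a payoff, and otherwise
\[
[f\geq\lambda]=\bigvee_{a\in Q}\big(a\wedge[f_a\geq\lambda]\big).
\]
The DM \emph{perceives that $f$ dominates $g$} if $[g\geq\lambda]\imp_{R_0}[f\geq\lambda]$ for every $\lambda$. For a logically omniscient DM this is state-wise dominance.

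Let $\pi=(Q_1,a_1),\dots,(Q_s,a_s)$ be a complete path of $g$, ending in the payoff $g(\pi)$. To \emph{walk} $f$ along $\pi$, start at the root of $f$. For $i=1,\dots,s$, follow $a_i$ if the current subplan asks $Q_i$, and otherwise stay. Let $f|\pi$ be the subplan reached.

\begin{definition}
The plan $f$ \textbf{dominates $g$ in step} if $\min(f|\pi)\geq g(\pi)$ for every complete path $\pi$ of $g$.
\end{definition}

A \emph{twin} of an answer is a different answer to the same question such that, wherever $f$ or $g$ asks that question, the two lead to identical subplans. Twins exist when the answers are finer than the plans require, as with the faces of the dice in Example \ref{ex:dice}.

\begin{theorem}\label{thm:dom}
If $f$ dominates $g$ in step, every formal DM perceives that $f$ dominates $g$. Conversely, suppose that every answer has a twin and that the DM is tractable and deductive. If she perceives that $f$ dominates $g$, then $f$ dominates $g$ in step.
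\end{theorem}

The twin condition cannot simply be dropped: $a\wedge b\to b\wedge a$ is plain, so a bet on one pair of answers is recognized in either order.

The theorem gives a common account of three ways of helping subjects. The \emph{contingent frames} of \cite{EV24} present both acts against the same list of cases. The \emph{menu descriptions} of \cite{GHT} determine the agent's options, by the same questions whatever she reports, before using her report. In an \emph{obviously strategy-proof} game of perfect information \cite{Li}, two strategies face the same questions until they diverge, and then the worst truthful payoff is at least the best payoff from deviating. In each case the two plans can be written so that dominance holds in step. Under its assumptions, Theorem \ref{thm:dom} says that a description by plans makes dominance evident only if it passes this same test.

The theorem concerns what the DM perceives. It does not say how she chooses when she perceives no dominance.

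\section{Relation to the Literature}\label{sec:lit}

Subjective implication, the axioms for the connectives, and subjective state-spaces are taken from \cite{PZ}. Related syntactic models are those of Lipman \cite{Lip} and Blume, Easley and Halpern \cite{BEH}; the plans above resemble the latter's programs. In these papers the DM's logic is an input, or is recovered from her choices. Here part of it is derived. Ellis and Spiegler \cite{ES} explain failures of contingent thinking by limited propagation of beliefs through a causal graph. Zhang and Levin \cite{ZL} and Nagel and Saitto \cite{NS} study criteria between obvious and ordinary dominance.

Camara \cite{Ca} is closest in method among economic papers: he treats polynomial time as an axiom and derives forms of choice bracketing. Benavoli, Facchini and Zaffalon \cite{BFZ} obtain nonclassical probability from a computational postulate. Depth-bounded logics \cite{DF} permit a limited amount of case analysis in polynomial time, and by Theorem \ref{thm:main} they must give up one of the axioms above. Holliday and Mandelkern \cite{HM} reject distributivity on linguistic grounds, and Guilloud and Kun\v{c}ak \cite{GK} exploit its absence to compute entailment efficiently.

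Algebraically, Theorem \ref{thm:main} is a lower bound for the uniform word problem of any nontrivial class of lattices that satisfies a non-plain inequality of the stated form. Hardness was known for particular classes: finite and distributive lattices \cite{BHR,HRB}, and certain modular lattices of finite height \cite{He}. Those results hold even without instructions, and in that respect they are stronger. The theorem here applies to laws of arbitrary depth and assumes nothing else about the class. The switches in its proof are a local version of the Boolean power construction, and the memory bound uses the pebble-game method of \cite{AD}. Lattices built from trees, much like the hierarchies above, appear in \cite{WS}.

\appendix
\section{Proofs}

\subsection{Preliminaries: Models}

For a formal DM, $\imp_R$ is clearly reflexive. It is transitive because, if $\phi\imp_R\psi\imp_R\gamma$, then
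\[
\{\gamma\}\cup\Gamma\sim_R\{\psi,\gamma\}\cup\Gamma\sim_R\{\phi,\psi,\gamma\}\cup\Gamma\sim_R\{\phi,\gamma\}\cup\Gamma .
\]
By Connectives, the statements modulo mutual implication form a bounded lattice $L_R$. A \emph{model} is an assignment of elements of some $L_{R'}$ to the atoms. It extends to all statements.

\begin{lemma}\label{lem:model}
$R$ yields $\rho$ iff every model that satisfies $R$ satisfies $\rho$.
\end{lemma}

\begin{proof}
A model in $L_{R'}$ becomes a substitution once representatives are chosen, so Form gives one direction. For the other, assign to each atom its own class in $L_R$. This model satisfies exactly the rules that $R$ yields, and these include $R$ by Acceptance.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:plain}]
Let $\Phi\succcurlyeq_R\Psi$ iff $R$ plainly entails $\bigvee\Psi\to\bigvee\Phi$. Then $\imp_R$ is plain entailment from $R$, and the axioms hold.

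Given $R$ and $\rho$, let $S$ consist of their substatements together with $\top$ and $\bot$. Let $\leq$ be the least reflexive and transitive relation on $S$ that contains $R$ and satisfies Connectives within $S$. It is computed in polynomial time, by steps that each involve at most three members of $S$ and their parts. After equivalent members are identified, the conjunctions and disjunctions in $S$ are meets and joins. The Dedekind--MacNeille completion preserves these meets and joins, the bounds, and the order. Hence $R$ plainly entails $\rho$ iff $\rho$ belongs to $\leq$. The DM is therefore fast, and she has bounded memory with $\kappa=3K$.
\end{proof}

\subsection{Schedules}

Fix a formal DM and a finite set $X$ of atoms. In this subsection, rules use only atoms of $X$ and contain no constants. A \emph{task} is a pair $(r,\phi\to\psi)$, where the integer $r\geq1$ is its \emph{level}. A \emph{schedule} is a finite sequence of tasks. Concatenation is written as a product.

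Consider a schedule with tasks $(r_d,\phi_d\to\psi_d)$, for $d=1,\dots,D$, and levels at most $h$. A \emph{frame} for it in a lattice $L$ consists of elements
\[
j_0\geq j_1\geq\dots\geq j_h,\qquad m_0\leq m_1\leq\dots\leq m_D,
\]
and maps $v_d:X\to L$ such that, writing $r=r_d$,
\begin{gather}
j_r\wedge m_{d-1}\ \leq\ v_d(x)\ \leq\ j_{r-1}\qquad\text{for all }x\in X,\tag{S1}\\
j_r\leq v_d(\phi_d),\qquad v_d(\psi_d)\leq m_d.\tag{S2}
\end{gather}
The schedule is \emph{realizable} if it has a frame in some $L_R$ with $j_h\not\leq m_D$. The choice of $h$ is immaterial, since we may truncate the first chain or repeat its last term.

The empty schedule is realizable, by Consistency. A realizable schedule contains no rule that the DM perceives without instructions, since (S2) and Lemma \ref{lem:model} would then give $j_h\leq m_D$. Two operations preserve realizability:
\begin{itemize}
\item \emph{Deleting} task $d$. Drop $v_d$ and $m_d$; this only weakens (S1) for the next task.
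\item \emph{Merging} all levels above some $h_0<h$ into level $h_0+1$. Use $j_h$ as the new $j_{h_0+1}$.
\end{itemize}

Call $(A,P)$ an \emph{$h$-base} if $A$ and $P$ are schedules with levels at most $h$, and $AP^N$ is realizable for every $N\geq0$.

\begin{definition}
A rule $\rho$ is \textbf{insertable} if, for every $h\geq0$ and every $h$-base $(A,P)$, the schedule $A\,(h+1,\rho)\,P^N$ is realizable for every $N$.
\end{definition}

Taking $A$ and $P$ empty shows that an insertable rule is not perceived without instructions.

\begin{lemma}\label{lem:block}
Let $(A,P)$ be an $h$-base. Let $B$ be a schedule whose levels exceed $h$ and whose rules are insertable. Then $ABP^N$ is realizable for every $N$.
\end{lemma}

\begin{proof}
Let $\rho$ be insertable and put $\tau_i=(h+i,\rho)$. By induction on $M$, the pair $(A\tau_1P\cdots\tau_MP,\ P)$ is an $(h+M)$-base. Merging levels shows that $A(\tau_1P)^M$ is realizable for every $M$. That is, $(A,\tau_1P)$ is an $(h+1)$-base.

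Apply this to each rule of $B$ in turn, and merge the new levels. We obtain an $(h+1)$-base $(A,UP)$, where $U$ contains each rule of $B$ at level $h+1$. Repeat for levels $h+2,h+3,\dots$, up to the highest level of $B$. This gives a base $(A,P')$ in which $P'$ ends with $P$ and contains every task of $B$. The schedule $ABP^N$ arises from $A(P')^{|B|+N}$ by deleting tasks.
\end{proof}

\begin{lemma}\label{lem:easy}
A rule $\phi\to\psi$ is insertable in each of these cases:
\begin{enumerate}[label=(\alph*)]
\item some classical valuation makes $\phi$ true and $\psi$ false;
\item $\phi=\phi_1\vee\phi_2$ and some $\phi_i\to\psi$ is insertable;
\item $\psi=\psi_1\wedge\psi_2$ and some $\phi\to\psi_i$ is insertable.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take a realization of $AP^N$, and let $m$ be the term of its $m$-chain at the end of $A$. Put $j_{h+1}=j_h$, and repeat $m$ for the new task. Assign $j_h$ to the true atoms and $j_h\wedge m$ to the false ones. Then $\phi$ has value $j_h$ and $\psi$ has value $j_h\wedge m$, so (S1) and (S2) hold. In (b) and (c), the frame for the shorter rule also serves for the longer one.
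\end{proof}

\subsection{The Reduction}

\begin{lemma}\label{lem:key}
Let $\phi=\chi\wedge\alpha$, with $\chi$ a conjunction of atoms, and let $\psi=\psi_1\vee\psi_2$. Suppose that
\[
\rho_0=(\alpha\to\psi),\qquad\rho_1=(\phi\to\psi_1),\qquad\rho_2=(\phi\to\psi_2)
\]
are insertable, and that $\phi\to\psi$ is not. Then the DM's inference problem is coNP-hard, and she does not have bounded memory.
\end{lemma}

\begin{proof}
Fix an $h$-base $(A,P)$ and a power $V=P^N$ such that
\begin{equation}\label{eq:bad}
A\,(h+1,\phi\to\psi)\,V\quad\text{is not realizable.}
\end{equation}
Let $F$ be a 3-CNF formula in Boolean variables $y_1,\dots,y_n$. I construct instructions $R_F$ and a target rule such that $R_F$ yields the target iff $F$ is unsatisfiable.

\medskip\noindent\textbf{Step 1: a long schedule.}
For $k=1,\dots,n$, let $B_k$ consist of three tasks, with rules $\rho_0,\rho_1,\rho_2$, all at level $h+n+1-k$. By Lemma \ref{lem:block}, the schedule
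\[
S=A\,B_1\cdots B_n\,V^n
\]
is realizable. Regard the $O(n)$ entries of a frame for $S$ as distinct formal \emph{symbols}. Let $\Delta$ be the set of rules in these symbols that express the two chains, (S1) and (S2). For $0\leq k\leq n$, define:
\begin{itemize}
\item $b_k=j_{h+n-k}$;
\item $o_k$, the $m$-symbol at the end of $AB_1\cdots B_k$;
\item $z_k$, the $m$-symbol at the end of $AB_1\cdots B_nV^{n-k}$.
\end{itemize}
For $k\geq1$, let $u_k^i$ be the map belonging to $\rho_i$ in $B_k$. Then $\Delta$ plainly entails
\begin{gather}
b_0\leq\dots\leq b_n=j_h,\qquad o_0\leq\dots\leq o_n=z_n\leq\dots\leq z_0,\label{eq:chain}\\
b_{k-1}\wedge o_{k-1}\leq u_k^i(x)\leq b_k\qquad(i=0,1,2),\label{eq:box}\\
b_{k-1}\leq u_k^0(\alpha),\qquad b_{k-1}\leq u_k^i(\phi)\qquad(i=1,2),\label{eq:left}\\
u_k^0(\psi)\leq o_k,\qquad u_k^i(\psi_i)\leq o_k\qquad(i=1,2).\label{eq:right}
\end{gather}
A realization of $S$ satisfies $\Delta$ and has $b_0\not\leq z_0$. The target rule is $b_0\to z_0$.

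\medskip\noindent\textbf{Step 2: the instructions.}
A \emph{switch} is a function from $\{0,1\}^n$ to the set consisting of the symbols and $\top$, which depends on at most three of the variables $y_i$. Treat each switch as an atom, and identify each symbol with the corresponding constant switch. For a condition $E$ on at most three variables, let $\sw{E}{s}$ be the switch equal to $s$ where $E$ holds and to $\top$ elsewhere.

For a rule $\rho$ in the switches, let $Y(\rho)$ be the set of variables on which its switches depend. An assignment $\eta$ to $Y(\rho)$ turns $\rho$ into a rule $\rho[\eta]$ in the symbols. Call $\rho$ \emph{local} if $\Delta$ plainly entails $\rho[\eta]$ for every such $\eta$ that falsifies no clause of $F$. Here a partial assignment falsifies a clause if it makes all its literals false.

Let $R_F$ be the set of local rules of length at most $K$. The constant $K$ is chosen to bound the lengths of the local rules used below. These lengths depend only on $\phi$, $\psi$, $A$ and $V$. There are polynomially many switches, and so polynomially many rules of length at most $K$. Each can be tested by a bounded number of applications of Proposition \ref{prop:plain}. Thus $R_F$ is computable in polynomial time.

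Suppose that $\eta$ satisfies $F$. Take a realization of $S$, and give each switch the value of the symbol it selects at $\eta$. This model satisfies $R_F$ and violates the target. So $R_F$ does not yield the target.

\medskip\noindent\textbf{Step 3: a partial assignment that cannot be extended.}
Now let $F$ be unsatisfiable, and suppose that $R_F$ does not yield the target. Work in $L=L_{R_F}$, where $b_0\not\leq z_0$ and the rules of $R_F$ hold. I contradict \eqref{eq:bad}.

A \emph{candidate at stage $k$} is a pair $(T,\ell)$. The set $T$ contains exactly one literal for each of $y_1,\dots,y_k$, and $\ell$ is a member of $T$ or the condition `true'. Put
\[
c_k(T,\ell)=b_k\wedge\bigwedge_{g\in T}\sw{\ell\wedge\neg g}{o_k}\ \in L .
\]
The candidate is \emph{alive} if $c_k(T,\ell)\not\leq\sw{\ell}{z_k}$.

The candidate $(\varnothing,\text{true})$ is alive at stage 0. No candidate is alive at stage $n$. Indeed, $T$ then falsifies some clause, say $\neg g_1\vee\neg g_2\vee\neg g_3$ with each $g_i\in T$. Since $o_n=z_n$, the rule
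\[
\bigwedge_{i=1}^3\sw{\ell\wedge\neg g_i}{o_n}\ \to\ \sw{\ell}{z_n}
\]
is local: its variables include those of the clause, and every assignment satisfying the clause makes some $g_i$ false.

Choose $k$ such that some $(T,\ell)$ is alive at stage $k-1$ and no candidate is alive at stage $k$. Write $c=c_{k-1}(T,\ell)$. The rule
\[
\sw{\ell\wedge y_k}{z_{k-1}}\wedge\sw{\ell\wedge\neg y_k}{z_{k-1}}\ \to\ \sw{\ell}{z_{k-1}}
\]
is local. Hence there is a literal $\ell'$ of $y_k$ such that, with $E_0=\ell\wedge\ell'$,
\begin{equation}\label{eq:alive}
c\not\leq\sw{E_0}{z_{k-1}} .
\end{equation}
Put $T'=T\cup\{\ell'\}$, $E_1=\neg\ell$ and $E_2=\ell\wedge\neg\ell'$. The conditions $E_0,E_1,E_2$ partition $\{0,1\}^n$.

\medskip\noindent\textbf{Step 4: a counterexample to $\phi\to\psi$.}
Write $u^i=u_k^i$. For $x\in X$, let $v(x)$ be the switch equal to $u^i(x)$ on $E_i$, for $i=0,1,2$. Define $w:X\to L$ by
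\[
w(x)=\begin{cases}v(x)\vee c&\text{if $x$ occurs in $\chi$,}\\ v(x)&\text{otherwise.}\end{cases}
\]
By \eqref{eq:left}, the rule $b_{k-1}\to v(\alpha)$ is local. Since $c\leq b_{k-1}$ and $c\leq w(\chi)$, we get
\begin{equation}\label{eq:lower}
c\leq w(\phi).
\end{equation}
By \eqref{eq:chain} and \eqref{eq:box},
\begin{equation}\label{eq:wbox}
c\wedge o_0\ \leq\ b_{k-1}\wedge o_{k-1}\ \leq\ v(x)\ \leq\ w(x)\ \leq\ b_k\ \leq\ j_h .
\end{equation}
In particular $w(\psi_i)\leq b_k$. Two further upper bounds are needed.

First, let $g\in T$. The inequality $v(x)\leq\sw{E_0\wedge\neg g}{u^0(x)}$ is local. By \eqref{eq:box}, so is the second inequality in
\[
c\ \leq\ b_{k-1}\wedge\sw{\ell\wedge\neg g}{o_{k-1}}\ \leq\ \sw{E_0\wedge\neg g}{u^0(x)} .
\]
Thus $w(x)\leq\sw{E_0\wedge\neg g}{u^0(x)}$ for every $x$. Evaluate $\psi$ on both sides. Monotonicity and the local rule given by \eqref{eq:right} show that
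\begin{equation}\label{eq:facts}
w(\psi)\leq\sw{E_0\wedge\neg g}{o_k}.
\end{equation}
This also holds for $g=\ell'$, since the condition $E_0\wedge\neg\ell'$ is empty. So it holds for all $g\in T'$.

Second, let $i\in\{1,2\}$. The inequality $v(x)\leq\sw{E_i}{u^i(x)}$ is local. If $x$ occurs in $\chi$, then \eqref{eq:left} gives $b_{k-1}\leq u^i(x)$, so $c\leq\sw{E_i}{u^i(x)}$ as well. Thus $w(x)\leq\sw{E_i}{u^i(x)}$ for every $x$, and \eqref{eq:right} gives
\begin{equation}\label{eq:cases}
w(\psi_i)\leq\sw{E_i}{o_k}.
\end{equation}

For each $g\in T'$, the condition $\ell'\wedge\neg g$ implies $(E_0\wedge\neg g)\vee E_1$, and $\ell\wedge\neg g$ implies $(E_0\wedge\neg g)\vee E_2$. Therefore the rules
\begin{align*}
\sw{E_0\wedge\neg g}{o_k}\wedge\sw{E_1}{o_k}&\ \to\ \sw{\ell'\wedge\neg g}{o_k},\\
\sw{E_0\wedge\neg g}{o_k}\wedge\sw{E_2}{o_k}&\ \to\ \sw{\ell\wedge\neg g}{o_k}
\end{align*}
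are local. Combining them with \eqref{eq:facts}, \eqref{eq:cases} and $w(\psi_i)\leq b_k$, we obtain
\[
w(\psi_1)\leq c_k(T',\ell'),\qquad w(\psi_2)\leq c_k(T',\ell).
\]
Neither of these candidates is alive at stage $k$. Both $\sw{\ell'}{z_k}$ and $\sw{\ell}{z_k}$ lie below $\sw{E_0}{z_k}$, by local rules. Hence
\begin{equation}\label{eq:upper}
w(\psi)\leq\sw{E_0}{z_k}.
\end{equation}

\medskip\noindent\textbf{Step 5: realizing the forbidden schedule.}
Build a frame in $L$ for $A\,(h+1,\phi\to\psi)\,V$ as follows.
\begin{itemize}
\item For $j_0,\dots,j_h$, and for all entries belonging to $A$, use the constant switches. Their conditions are rules of $\Delta$, and hence local. The $m$-chain so far ends at $o_0$.
\item Put $j_{h+1}=c$. For the new task use the map $w$ and the element $\sw{E_0}{z_k}$, which lies above $o_0$. Conditions (S1) and (S2) follow from \eqref{eq:lower}, \eqref{eq:wbox} and \eqref{eq:upper}.
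\item For $V$, use the copy of $V$ in $S$ whose $m$-chain runs from $z_k$ to $z_{k-1}$. Consider a task in that copy, with level $r$ and symbols $m_d$ and $v_d(x)$. Replace $m_d$ by $\sw{E_0}{m_d}$. Replace $v_d(x)$ by the switch equal to $v_d(x)$ on $E_0$ and to $j_{r-1}$ elsewhere.
\end{itemize}
The conditions for the last group are local. On $E_0$ they belong to $\Delta$. Off $E_0$ the $m$-terms are $\top$, and every atom has the value $j_{r-1}$. So does every statement without constants, and (S1) and (S2) follow from $j_r\leq j_{r-1}$.

The last term of the new $m$-chain is $\sw{E_0}{z_{k-1}}$. By \eqref{eq:alive} the frame is a realization, contrary to \eqref{eq:bad}. We conclude that $R_F$ yields the target iff $F$ is unsatisfiable. This proves coNP-hardness.

\medskip\noindent\textbf{Step 6: memory.}
I use the following consequence of the width lower bounds of \cite{BW} and their characterization in \cite{AD}. For every integer $q$ there are an unsatisfiable 3-CNF formula $F$ and a nonempty family $\mathcal H$ of partial assignments such that:
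\begin{enumerate}[label=(\roman*)]
\item no member of $\mathcal H$ falsifies a clause of $F$;
\item $\mathcal H$ is closed under restriction;
\item a member that assigns fewer than $q$ variables extends, within $\mathcal H$, to any further variable.
\end{enumerate}

Suppose the DM has bounded memory. Let $\kappa$ correspond to $K$, and take $F$ and $\mathcal H$ for $q=3\kappa$. Since $R_F$ yields the target, there is a sequence of rules ending in the target as in the definition of bounded memory.

Fix a realization of $S$. Each $\eta\in\mathcal H$ gives a value in it to every switch whose variables it assigns. Give the value $\top$ to atoms that are not switches. Call $\rho$ \emph{safe} if it holds under every $\eta\in\mathcal H$ that assigns $Y(\rho)$. The rules of $R_F$ are safe by (i).

Suppose $\rho$ is yielded by safe rules which, together with $\rho$, mention at most $\kappa$ atoms. Given $\eta\in\mathcal H$ that assigns $Y(\rho)$, restrict it to $Y(\rho)$. Then extend it within $\mathcal H$ to the at most $3\kappa$ variables involved. The safe rules hold under the extension, so $\rho$ holds by Lemma \ref{lem:model}. Thus $\rho$ is safe.

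By induction the target is safe. The empty assignment lies in $\mathcal H$, so $b_0\leq z_0$ in the realization. This is a contradiction.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\phi$ be a case tree. The statement $\psi$ is plainly equivalent to $\top$, to $\bot$, or to a statement without constants. In the first case the rule would be plain. In the second, substituting one atom for all atoms of $\phi$ would contradict Consistency. So assume that $\psi$ has no constants, and let $X$ be the set of atoms of $\phi$ and $\psi$.

The rule $\phi\to\psi$ is perceived, so it is not insertable. Among the rules over $X$ without constants that have a case tree as antecedent and are neither plain nor insertable, choose a shortest one. Call it $\phi\to\psi$ again.

Suppose $\phi$ is a conjunction of atoms, and consider the valuation that makes exactly these atoms true. By induction, $\phi$ plainly implies every statement true under it. So $\psi$ is false under it, and Lemma \ref{lem:easy}(a) gives a contradiction.

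Suppose $\psi$ is an atom, and consider the valuation that makes only this atom false. By induction, every statement false under it plainly implies $\psi$. So $\phi$ is true under it, and Lemma \ref{lem:easy}(a) again gives a contradiction.

If $\phi=\phi_1\vee\phi_2$, some $\phi_i\to\psi$ is not plain. It is insertable by minimality, contrary to Lemma \ref{lem:easy}(b). In the same way, part (c) shows that $\psi$ is not a conjunction.

Therefore $\phi=\chi\wedge\alpha$, with $\chi$ a conjunction of atoms and $\alpha$ a case tree, and $\psi=\psi_1\vee\psi_2$. None of $\alpha\to\psi$, $\phi\to\psi_1$ and $\phi\to\psi_2$ is plain, since each plainly entails $\phi\to\psi$. By minimality they are insertable, and Lemma \ref{lem:key} applies.

For a dual case tree in the consequent, exchange $\wedge$ with $\vee$ and $\top$ with $\bot$, and reverse all rules. The argument used only that the relations $\imp_R$ are reflexive and transitive and satisfy the four axioms. These properties, plainness, the complexity of inference and bounded memory are all preserved by the exchange.
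\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hier}]
Suppose $\phi\imp\psi$, but some node $\nu$ of a hierarchy lies in $t(\phi)\setminus t(\psi)$. Take a new atom $a_\omega$ for each node $\omega$. Define case trees by $\tau_\omega=a_\omega$ at the leaves and
\[
\tau_\omega=a_\omega\wedge\bigvee_{\omega'\text{ a child of }\omega}\tau_{\omega'}
\]
at the other nodes. Define a substitution by $\sigma x=\bigvee_{\omega\in t(x)}\tau_\omega$, where the empty disjunction is $\bot$.

For each statement $\theta$, the set of nodes $\omega$ for which $\tau_\omega\to\sigma\theta$ is plain is closed. By induction on $\theta$, it contains $t(\theta)$. Hence $\tau_\nu\imp\sigma\phi$. By Form, $\sigma\phi\imp\sigma\psi$, so $\tau_\nu\imp\sigma\psi$.

In the lattice of closed sets, assign $\{\omega\}$ to $a_\omega$. Singletons are closed because every non-leaf has at least two children. Then $\tau_\omega$ has the value $\{\omega\}$, so $\sigma x$ has the value $t(x)$ and $\sigma\psi$ has the value $t(\psi)$. Since $\nu\notin t(\psi)$, the rule $\tau_\nu\to\sigma\psi$ is not plain. This contradicts Theorem \ref{thm:main}.

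Now let the DM be deductive, and let $R$ hold in a hierarchy. The relation $t(\phi)\subseteq t(\psi)$ is reflexive and transitive, satisfies Connectives, and contains $R$ and $\imp$. It therefore contains $\imp_R$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:add}]
This is the standard argument that a positive valuation forces modularity. For distinct atoms $x,y,z$, put
\[
\phi=x\wedge\big(y\vee(x\wedge z)\big),\qquad\psi=(x\wedge y)\vee(x\wedge z).
\]
The rule $\psi\to\phi$ is plain. The statements $\phi$ and $\psi$ have plainly equivalent conjunctions with $y$, and plainly equivalent disjunctions with $y$. Additivity therefore gives $\mu(\phi)=\mu(\psi)$.

For any $\gamma$, the statement $\phi\wedge(\psi\vee\gamma)$ lies between $\psi$ and $\phi$, so it has this same value. Additivity applied to $\phi$ and $\psi\vee\gamma$ gives $\mu(\phi\vee\psi\vee\gamma)=\mu(\psi\vee\gamma)$. If the DM ranks bets by $\mu$, it follows that $\phi\imp\psi$. But $\phi$ is a case tree, and $\phi\to\psi$ is the modular law, which fails in the five-element pentagon lattice. This contradicts Theorem \ref{thm:main}.
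\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dom}]
\emph{Sufficiency.} Fix $\lambda$. If $\min f\geq\lambda$, then $\top\imp_{R_0}[f\geq\lambda]$, by induction on $f$ and the rules $\top\to\bigvee Q$.

I show by induction on $g$ that $[g\geq\lambda]\imp_{R_0}[f\geq\lambda]$ whenever $f$ dominates $g$ in step. If $g$ is a payoff, this follows from the previous remark. Otherwise let $g$ ask $Q$, and fix $a\in Q$. If $f$ also asks $Q$, then $f_a$ dominates $g_a$ in step, so
\[
a\wedge[g_a\geq\lambda]\ \imp_{R_0}\ a\wedge[f_a\geq\lambda]\ \imp_{R_0}\ [f\geq\lambda].
\]
If it does not, then $f$ dominates $g_a$ in step, so $[g_a\geq\lambda]\imp_{R_0}[f\geq\lambda]$. In both cases Connectives completes the induction.

\smallskip\noindent\emph{Necessity.} Let $\pi=(Q_1,a_1),\dots,(Q_s,a_s)$ be a complete path of $g$ with $\min(f|\pi)<g(\pi)=\lambda$. Let $a_i'$ be a twin of $a_i$. Construct a hierarchy as follows.
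\begin{itemize}
\item The root is on level 1, and each node on a level $i\leq s$ has two children on level $i+1$.
\item Each node on level $s+1$ has one leaf child for each profile of answers to all the questions.
\item If $s\geq1$, the root carries $a_1$. On each level $i$ with $2\leq i\leq s$, one of every two siblings carries $a_i$ and the other carries $a_i'$.
\item Nodes on level $s+1$ carry nothing, and each leaf carries the answers in its profile.
\end{itemize}
Let $t(a)$ be the set of nodes that carry $a$. It is closed, since no non-leaf has all its children in it. Distinct answers to a question have disjoint sets, and together they cover the leaves. So $R_0$ holds. At the leaves, all statements take their classical values.

Let $g^i$ be the subplan of $g$ after the first $i$ answers of $\pi$. By downward induction on $i$, every node on level $i$ lies in $t([g^{i-1}\geq\lambda])$. For $i=s+1$ this statement is $\top$. For $i\leq s$, the node's children lie in the closed set $t([g^i\geq\lambda])$, so the node does too. It carries $a_i$ or $a_i'$, and both lead from $g^{i-1}$ to $g^i$. In particular, the root lies in $t([g\geq\lambda])$.

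Say that a subplan $f'$ of $f$ \emph{succeeds from $i$} if walking it along $(Q_i,a_i),\dots,(Q_s,a_s)$ ends in a subplan whose minimum is at least $\lambda$. I claim that if a node $\omega$ on level $i\leq s+1$ lies in $t([f'\geq\lambda])$, then $f'$ succeeds from $i$. The proof is by induction on $f'$ and, for fixed $f'$, by downward induction on $i$. The claim is clear when $f'$ is a payoff. Let $f'$ ask $Q$. By the definition of closure, there are two possibilities.

The first is that $\omega\in t(a)\cap t([f'_a\geq\lambda])$ for some $a\in Q$. Then $i\leq s$, $Q=Q_i$ and $f'_a=f'_{a_i}$. By induction $f'_{a_i}$ succeeds from $i$. It does not ask $Q_i$, so it succeeds from $i+1$. Thus $f'$ succeeds from $i$.

The second is that all children of $\omega$ lie in $t([f'\geq\lambda])$. If $i=s+1$, then $f'$ pays at least $\lambda$ at every profile. Every payoff in $f'$ is reached by some profile, so $\min f'\geq\lambda$. If $i\leq s$, then $f'$ succeeds from $i+1$ by induction. When $Q\neq Q_i$, this is the same as succeeding from $i$. When $Q=Q_i$, the walk from $i+1$ never moves, so $\min f'\geq\lambda$ and $f'$ succeeds from $i$. This proves the claim.

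Since $f$ does not succeed from 1, the root is not in $t([f\geq\lambda])$. By Theorem \ref{thm:hier}, $R_0$ does not yield $[g\geq\lambda]\to[f\geq\lambda]$.
\end{proof}

\end{document}
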